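\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Mult}{\mathcal{M}}
\newcommand{\bpi}{\bs{\pi}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bv}{\bs{v}}
\newcommand{\be}{\bs{e}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{\textbf{Removing the design effect: efficient estimation for multinomial logistic regression with complex sample design}}
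\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the pseudo maximum likelihood estimator, a cluster of $m$ units with intra-cluster correlation $\rho^{2}$ is worth $m/(1+\rho^{2}(m-1))$ independent observations. This article studies how much of that loss can be avoided when the overdispersed multinomial distribution is unknown. Every family of such distributions that is closed under merging of categories arises by partitioning the cluster into blocks of units with a common response. We leave the law of the partition unspecified and construct an asymptotically efficient estimator of the regression parameter. With two categories it is no better than quasi-likelihood. With three or more it is strictly better, unless all blocks have one fixed size. Our main result is that, with $d+1$ categories, the $d-1$ largest blocks of every cluster can be deleted from the effective size formula, up to a constant factor, and that in general $d$ blocks cannot. For the random-clumped and $m$-inflated distributions the design effect therefore stays bounded as $m$ grows. When $m=o(n)$, a convex estimator with no tuning parameter converges at rate $(nm)^{-1/2}$ from $n$ such clusters, instead of $n^{-1/2}$.
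\end{abstract}

\section{Introduction\label{sec1}}

The multinomial logistic regression model relates a response with $d+1$ unordered categories to explanatory variables $\bx\in\mathbb{R}^{k}$ through the probabilities
\begin{equation}
\pi_{r}(\bx,\bbeta)=\frac{\exp\{\bx^{T}\bbeta_{r}\}}{\sum_{s=1}^{d+1}\exp\{\bx^{T}\bbeta_{s}\}},\qquad r=1,...,d+1,\label{model}
\end{equation}
with $\bbeta=(\bbeta_{1}^{T},...,\bbeta_{d}^{T})^{T}$ and $\bbeta_{d+1}=\bs{0}$. In a complex survey the units come in clusters, and $\bbeta$ is usually estimated by pseudo maximum likelihood; see Binder (1983), Roberts, Rao and Kumar (1987) and Morel (1989). For clusters of size $m$, the variance of this estimator is multiplied by the design effect $\nu=1+\rho^{2}(m-1)$ of Kish (1965). However large a cluster is, it then counts for at most $1/\rho^{2}$ observations.

Castilla, Mart\'{\i}n and Pardo (2016) sought a better estimator that does not require the distribution of the cluster counts to be known. They proposed pseudo minimum phi-divergence estimators and tried them on three distributions: the Dirichlet-multinomial (DM), the random-clumped (RC) and the $m$-inflated ($m$-I). The gains they report are finite-sample ones, since the limit law they state is that of pseudo maximum likelihood. Castilla, Ghosh, Mart\'{\i}n and Pardo (2021) noted that those estimating equations are not unbiased, and replaced them by equations linear in the counts. Linear equations, including the optimized ones of Young and Shah (2024), cannot improve on quasi-likelihood with the correct variance. Quadratic equations can (Crowder, 1987; Godambe and Thompson, 1989), and they exhaust what is available from two moments (Chamberlain, 1987). At the other extreme, maximum likelihood can be used when the family is known; its behaviour in large DM and RC clusters was studied by Neerchal and Morel (1998).

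In this paper we use a structure that the three distributions share. Each divides the cluster at random into blocks, of sizes $b_{1}\geq b_{2}\geq\cdots$, and draws one response per block. We leave the law of the sizes unspecified and let it depend on the covariates. The effective cluster size $m/\nu$ is the case $K=0$ of
\begin{equation}
\kappa_{K}=\frac{\big(\E\sum_{j>K}b_{j}\big)^{2}}{\E\sum_{j>K}b_{j}^{2}}\qquad(0/0=0).\label{kappa}
\end{equation}
We prove that an effective size of order $\kappa_{d-1}$ is always attainable, although the blocks are not observed (Theorem \ref{ThMain}), and that $\kappa_{d}$ is not (Theorem \ref{ThSharp}). The first statement is beyond the reach of quadratic equations (Remark \ref{RemQuad}). For RC and $m$-I clusters with $d\geq2$, the information is of order $m$, and not knowing the family costs only $O(1)$ of it (Theorem \ref{ThAdapt}).

Colouring a random partition is the generalized divide and color construction of Steif and Tykesson (2017). Its linear structure for two colours was studied by Forsstr\"{o}m and Steif (2019). Our estimating functions are weighted versions of the two-category fits of Begg and Gray (1984). What makes them useful is that the weights may depend on the responses in the other categories.

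Section \ref{sec2} presents the model and Section \ref{sec3} the efficient estimator. Section \ref{sec4} shows which part of the design effect can be removed, and Section \ref{sec5} that the number $d-1$ is sharp. A numerical example is given in Section \ref{sec6} and some concluding remarks in Section \ref{sec7}.

\section{Multinomial logistic regression model with partitioned clusters\label{sec2}}

Let $\be_{1},...,\be_{d+1}$ be the unit vectors and $\Mult(m,\bq)$ the multinomial law. A superscript $^{\ast}$ deletes the last component of a vector, and $\bD=\mathrm{diag}(\bpi^{\ast})-\bpi^{\ast}\bpi^{\ast T}$. Matrices are compared in the positive semidefinite order. For $\bg\in\mathbb{R}^{d}$ we put $g_{d+1}=0$.

\begin{definition}
Let $\bb=(b_{1}\geq\cdots\geq b_{B})$ be a partition of the integer $m$, and let $c_{1},...,c_{B}$ be independent categories with law $\bpi$. The law of $\bY=\sum_{j}b_{j}\be_{c_{j}}$ is denoted by $P_{\bb,\bpi}$. If $\Lambda$ is a law on the partitions of $m$, then $P_{\Lambda,\bpi}=\sum_{\bb}\Lambda(\bb)P_{\bb,\bpi}$. A block with more than one unit is called a clump.
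\end{definition}

These laws are overdispersed multinomial distributions in the usual sense:
\[
\E[\bY]=m\bpi,\qquad\bs{V}[\bY^{\ast}]=\nu m\bD,\qquad\nu=\frac{1}{m}\E\sum_{j}b_{j}^{2}=1+\rho^{2}(m-1),
\]
where $\rho^{2}$ is the probability that two distinct units chosen at random share a block. The DM law corresponds to the Ewens partition with parameter $(1-\rho^{2})/\rho^{2}$. In the RC law each unit joins a single clump with probability $\rho$ and otherwise stays alone. In the $m$-I law there is one block with probability $\rho^{2}$, and there are $m$ blocks otherwise.

The following result, in the spirit of Kingman (1978), explains why all three have this form.

\begin{theorem}\label{ThRep}
Fix $m$. Suppose that every probability vector $\bpi$ on every finite set is assigned a law $Q_{\bpi}$ on count vectors with total $m$ and mean $m\bpi$. Suppose that for every map $f$ between finite sets, merging the counts along $f$ sends $Q_{\bpi}$ to $Q_{f(\bpi)}$. Then there is a $\Lambda$ such that $Q_{\bpi}=P_{\Lambda,\bpi}$ for all $\bpi$.
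\end{theorem}

\begin{proof}
Take the uniform vector on $M$ categories, and let $\Lambda_{M}$ be the law of the ordered nonzero counts. By invariance under permutations, these counts are placed on a uniform sample of categories drawn without replacement. Drawing with replacement changes the law by at most $m^{2}/M$ in total variation. A rational $\bpi$ is an image of the uniform vector when $M=j!$ is large, so $Q_{\bpi}$ is within $m^{2}/M$ of $P_{\Lambda_{M},\bpi}$. A subsequential limit $\Lambda$ gives the result for all rational $\bpi$.

It remains to show that $Q_{\bpi}$ is continuous in $\bpi$. Let $\bs{\omega}$ be a coupling of $\bpi$ and $\bpi'$ with off-diagonal mass $\frac12\|\bpi-\bpi'\|_{1}$. The margins of a table drawn from $Q_{\bs{\omega}}$ have laws $Q_{\bpi}$ and $Q_{\bpi'}$. By the condition on the mean, they differ with probability at most $\frac{m}{2}\|\bpi-\bpi'\|_{1}$.
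\end{proof}

A cluster is described by $Z=(h,w,m,\bx)$: its stratum, sampling weight, size and explanatory variables. We observe independent copies $(Z_{i},\bY_{i})$, $i=1,...,n$, with
\begin{equation}
\bY\mid Z\ \sim\ P_{\Lambda_{Z},\bpi(\bx,\bbeta_{0})},\label{semi}
\end{equation}
where $Z\mapsto\Lambda_{Z}$ is an unknown measurable map. We assume that $\bx$ is bounded and contains an intercept, that $\E[\bx\bx^{T}]$ is nonsingular, and that $w$ is bounded away from $0$ and $\infty$. Cluster sizes may be unequal. They are bounded as $n\to\infty$, except in Theorem \ref{ThRate}.

The pseudo maximum likelihood estimator $\widehat{\bbeta}_{P}$ solves
\[
\sum_{i=1}^{n}w_{i}\big(\bY_{i}^{\ast}-m_{i}\bpi^{\ast}(\bx_{i},\bbeta)\big)\otimes\bx_{i}=\bs{0}
\]
and is $\sqrt{n}$-consistent. Its asymptotic covariance matrix, like that of any estimator given by unbiased equations linear in $\bY$, is at least the inverse of the quasi-likelihood information
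\[
\bI_{Q}=\E\big[(m/\nu)\bD\otimes\bx\bx^{T}\big].
\]

\section{Efficient estimator: asymptotic distribution\label{sec3}}

Consider first one cluster, with all $\pi_{r}>0$. The score for the logits $\log(\pi_{r}/\pi_{d+1})$ is
\[
\bS=\E\Big[\sum_{j}(\be_{c_{j}}^{\ast}-\bpi^{\ast})\,\Big|\,\bY\Big].
\]
Let $\mathcal{N}_{m}(\bpi)$ be the space of functions of $\bY$ with mean zero under $P_{\bb,\bpi}$ for every $\bb$. Let $\mathcal{U}_{m}$ be the set of functions $\psi(\bs{y},\bpi)$, polynomial in $\bpi^{\ast}$, such that $\psi(\cdot,\bpi)\in\mathcal{N}_{m}(\bpi)$ for all $\bpi$. Write $\mathcal{U}_{m}(\bpi)\subseteq\mathcal{N}_{m}(\bpi)$ for the space of their values at $\bpi$.

The set $\mathcal{U}_{m}$ is the kernel of the polynomial matrix $(P_{\bb,\bpi}(\bs{y}))_{\bb,\bs{y}}$, so it is a finitely generated module over the polynomial ring. Where that matrix has its maximal rank, Cramer's rule gives polynomial vectors spanning its kernel. Hence $\mathcal{U}_{m}(\bpi)=\mathcal{N}_{m}(\bpi)$ for all $m$, except on a Lebesgue null set of $\bpi$. We call the remaining $\bpi$ generic.

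\begin{definition}
Let $\widetilde{\bS}$ be the componentwise projection of $\bS$ on $\mathcal{U}_{m}(\bpi)$ in $L^{2}(P_{\Lambda,\bpi})$. The efficient information of the cluster, and that of model (\ref{semi}), are
\[
\bJ=\bJ(\bpi,\Lambda)=\E[\widetilde{\bS}\widetilde{\bS}^{T}],\qquad
\bI=\E\big[\bJ(\bpi(\bx,\bbeta_{0}),\Lambda_{Z})\otimes\bx\bx^{T}\big].
\]
\end{definition}

The components of $\bY^{\ast}-m\bpi^{\ast}$ lie in $\mathcal{U}_{m}$. Their covariance with $\bS$ is $m\bD$, so the projection of $\bS$ on their span is $\nu^{-1}(\bY^{\ast}-m\bpi^{\ast})$. Together with Jensen's inequality, this gives
\begin{equation}
\bD\leq\frac{m}{\nu}\bD\leq\bJ\leq\E[B]\,\bD.\label{sandwich}
\end{equation}
The right side is the information of an observer who sees the blocks.

The next lemma supplies nonlinear elements of $\mathcal{U}_{m}$. For categories $r\neq s$ put
\[
p=\pi_{r}+\pi_{s},\quad N_{rs}=Y_{r}+Y_{s},\quad R_{rs}=\pi_{s}Y_{r}-\pi_{r}Y_{s},\quad Q_{rs}=\sum_{j:\,c_{j}\in\{r,s\}}b_{j}^{2}.
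\]

\begin{lemma}\label{LemSplit}
Let $W$ be any function of $(Y_{t})_{t\notin\{r,s\}}$. Then $WR_{rs}\in\mathcal{U}_{m}$, and for $\bg\in\mathbb{R}^{d}$,
\begin{align}
\E[WR_{rs}\,\bg^{T}\bS]&=(g_{r}-g_{s})\frac{\pi_{r}\pi_{s}}{p}\E[WN_{rs}],\label{s1}\\
\E[WR_{rs}\,\bg^{T}\bY^{\ast}]&=(g_{r}-g_{s})\frac{\pi_{r}\pi_{s}}{p}\E[WQ_{rs}],\label{s2}\\
\E[W^{2}R_{rs}^{2}]&=\pi_{r}\pi_{s}\E[W^{2}Q_{rs}].\label{s3}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\bb$ and on the categories of the blocks with $r$ and $s$ merged. This fixes $W$, $N_{rs}$ and $Q_{rs}$. For the blocks in $\{r,s\}$, the indicators $1\{c_{j}=r\}$ are independent with mean $\pi_{r}/p$, and $R_{rs}=p\sum b_{j}(1\{c_{j}=r\}-\pi_{r}/p)$, summed over those blocks. So $R_{rs}$ has conditional mean zero. Its conditional covariances with $\sum_{j}g_{c_{j}}$, with $\sum_{j}b_{j}g_{c_{j}}$ and with itself give the three formulas.
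\end{proof}

To attain $\bI$ we use a slowly growing number of instruments, a standard device (Newey, 1993). List as $\psi_{1},\psi_{2},...$ the functions $1\{Z\in F\}\psi(\bY,\bpi(\bx,\bbeta))$. Here $F$ runs over the rational rectangles on which $m$ is constant, and $\psi$ over a finite set of generators of $\mathcal{U}_{m}$.

\begin{definition}
Let $L=\lceil\log n\rceil$, and let $\bs{\Psi}_{i}(\bbeta)$ be $(\psi_{1},...,\psi_{L})^{T}$ evaluated at cluster $i$. With all terms evaluated at $\widehat{\bbeta}_{P}$, put
\[
\widehat{\bs{\Gamma}}=-\frac1n\sum_{i}\frac{\partial\bs{\Psi}_{i}}{\partial\bbeta^{T}},\qquad
\widehat{\mathbf{A}}=\Big(\frac1n\sum_{i}\bs{\Psi}_{i}\bs{\Psi}_{i}^{T}+\frac1L\mathrm{Id}\Big)^{-1}\widehat{\bs{\Gamma}},
\]
\[
\widehat{\bbeta}_{E}=\widehat{\bbeta}_{P}+(\widehat{\mathbf{A}}^{T}\widehat{\bs{\Gamma}})^{-1}\widehat{\mathbf{A}}^{T}\frac1n\sum_{i}\bs{\Psi}_{i}.
\]
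\end{definition}

\begin{theorem}\label{ThEff}
(a) Under every law in model (\ref{semi}),
\[
\sqrt{n}(\widehat{\bbeta}_{E}-\bbeta_{0})\overset{\mathcal{L}}{\longrightarrow}\mathcal{N}(\bs{0},\bI^{-1}),\qquad
\widehat{\mathbf{A}}^{T}\widehat{\bs{\Gamma}}\overset{P}{\longrightarrow}\bI\geq\bI_{Q}.
\]
(b) Suppose that almost surely $\Lambda_{Z}(B=m)>0$ and $\bpi(\bx,\bbeta_{0})$ is generic. The second condition holds for Lebesgue almost every $\bbeta_{0}$. Then $\widehat{\bbeta}_{E}$ is regular, and the limit law of every regular estimator is a convolution of $\mathcal{N}(\bs{0},\bI^{-1})$ with another law.
\end{theorem}

\begin{proof}
(a) The $\psi_{j}$ and their first two derivatives in $\bbeta$ are uniformly bounded. Let $\bs{\Gamma}$ and $\mathbf{A}$ be the population versions of $\widehat{\bs{\Gamma}}$ and $\widehat{\mathbf{A}}$ at $\bbeta_{0}$. The inverse in their definition has norm at most $L$. Hence, for some constant $C$, both have norm $O(L^{C})$ and are estimated with error $O_{P}(L^{C}/\sqrt{n})$.

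Differentiating the identity $\E_{\bbeta}[\bs{\Psi}(\bbeta)\mid Z]=\bs{0}$ gives $\bs{\Gamma}=\E[\bs{\Psi}(\bS\otimes\bx)^{T}]$. So the column of $\mathbf{A}$ belonging to a component $f$ of $\bS\otimes\bx$ minimizes $\E(f-\ba^{T}\bs{\Psi})^{2}+\|\ba\|^{2}/L$. Comparing with fixed finite combinations of the $\psi_{j}$, we see that $\mathbf{A}^{T}\bs{\Psi}$ converges in $L^{2}$ to the projection of $\bS\otimes\bx$ on their closed span.

This span consists of all square integrable functions that lie in $\mathcal{U}_{m}(\bpi(\bx,\bbeta_{0}))$ for almost every $Z$. Indeed, if such a function is orthogonal to all the $\psi_{j}$, it is conditionally orthogonal to all the generators, and so it vanishes. Therefore $\mathbf{A}^{T}\bs{\Psi}\to\widetilde{\bS}\otimes\bx$ in $L^{2}$ and $\mathbf{A}^{T}\bs{\Gamma}\to\bI$. By (\ref{sandwich}), $\bI\geq\bI_{Q}>0$. A Taylor expansion now gives
\begin{align*}
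\sqrt{n}(\widehat{\bbeta}_{E}-\bbeta_{0})
&=(\widehat{\mathbf{A}}^{T}\widehat{\bs{\Gamma}})^{-1}\widehat{\mathbf{A}}^{T}\Big(\frac{1}{\sqrt n}\sum_{i}\bs{\Psi}_{i}(\bbeta_{0})+O_{P}\big(\tfrac{L}{\sqrt n}\big)\Big)\\
&=\bI^{-1}\frac{1}{\sqrt n}\sum_{i}\widetilde{\bS}_{i}\otimes\bx_{i}+o_{P}(1).
\end{align*}

(b) For small $u\geq0$ consider the paths $\bbeta_{0}+u\bs{\gamma}$ and $\Lambda_{Z}+u\sum_{\bb}a_{\bb}(Z)(\delta_{\bb}-\Lambda_{Z})$. Here the $a_{\bb}\geq0$ are bounded and vanish outside $\{\Lambda_{Z}(B=m)>\eta\}$ for some $\eta>0$. On that set all count vectors have probabilities bounded below. The paths are thus differentiable in quadratic mean, and their scores
\[
\bs{\gamma}^{T}(\bS\otimes\bx)+\sum_{\bb}a_{\bb}(Z)\Big(\frac{P_{\bb,\bpi}(\bY)}{P_{\Lambda_{Z},\bpi}(\bY)}-1\Big)
\]
form a convex cone. A conditionally centred function is orthogonal to all the scores with $\bs{\gamma}=\bs{0}$ exactly when it lies in $\mathcal{N}_{m}(\bpi)=\mathcal{U}_{m}(\bpi)$ for almost every $Z$. So the efficient influence function is $\bI^{-1}(\widetilde{\bS}\otimes\bx)$. The convolution theorem for convex tangent cones (van der Vaart, 1998, Theorem 25.20) gives the bound. Regularity follows from the expansion in (a) and Le Cam's third lemma.
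\end{proof}

The condition $\Lambda(B=m)>0$ holds for the DM, RC and $m$-I laws whenever $\rho^{2}<1$. We can now say exactly when quasi-likelihood is efficient.

\begin{theorem}\label{ThDich}
(a) If $d=1$, then $\bJ=(m/\nu)\bD$ for every $\Lambda$.

(b) If $d\geq2$, then $\bJ-(m/\nu)\bD$ is positive definite, unless there is an integer $b$ such that almost surely all blocks have size $b$. If almost no $\Lambda_{Z}$ is of this exceptional kind, then $\bI-\bI_{Q}$ is positive definite.
\end{theorem}

\begin{proof}
(a) This is a rank computation; compare Forsstr\"{o}m and Steif (2019). Put $\ell=\pi_{1}z_{1}+\pi_{2}z_{2}$ and $v=z_{1}-z_{2}$. The partition $(j,1,...,1)$ has probability generating function
\[
\ell^{m-j}\big(\pi_{1}(\ell+\pi_{2}v)^{j}+\pi_{2}(\ell-\pi_{1}v)^{j}\big).
\]
If $\pi_{1}\neq\pi_{2}$, its degree in $v$ is $0$ for $j=1$ and $j$ for $2\leq j\leq m$. These $m$ laws on $m+1$ points are then linearly independent, so $\mathcal{N}_{m}(\bpi)$ is spanned by $Y_{1}-m\pi_{1}$. By continuity the same function spans $\mathcal{U}_{m}(\bpi)$ for every $\bpi$.

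(b) Suppose $\bg^{T}\bJ\bg=(m/\nu)\bg^{T}\bD\bg$ with $\bg\neq\bs{0}$, and choose $r,s$ with $g_{r}\neq g_{s}$. Then $\bg^{T}\widetilde{\bS}=\nu^{-1}\bg^{T}(\bY^{\ast}-m\bpi^{\ast})$. By (\ref{s1}) and (\ref{s2}), $\E[WQ_{rs}]=\nu\E[WN_{rs}]$ for every $W$. Let $b$ be the smallest block size that occurs with positive probability, and take $W=1\{N_{rs}=b\}$. This event has positive probability, because all other blocks can fall in a third category. On it $Q_{rs}=b^{2}$, so $\nu=b$. Thus $\E\sum_{j}b_{j}(b_{j}-b)=0$, and all blocks have size $b$. The last assertion follows because $\E[\bx\bx^{T}]$ is nonsingular.
\end{proof}

\section{The removable part of the design effect\label{sec4}}

Throughout this section $d\geq2$, $0\leq K\leq d-1$, and
\[
T_{1}=\sum_{j>K}b_{j},\qquad T_{2}=\sum_{j>K}b_{j}^{2}.
\]
We use the split between $r$ and $s$ only when the pooled pair is the most under-represented category. Such a pair cannot conceal much of the $K$ largest blocks, because there are too few of these to fill the other categories as well.

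\begin{lemma}\label{LemW}
Let $\min_{r}\pi_{r}\geq\varepsilon$, let $|\lambda_{t}-1|\leq m^{-1/2}$ for $t\notin\{r,s\}$, and let
\[
W=1\big\{N_{rs}/p\leq\lambda_{t}Y_{t}/\pi_{t}\ \text{ for all }t\notin\{r,s\}\big\}.
\]
There are positive constants $c,C$, depending only on $d$ and $\varepsilon$, such that under every $P_{\bb,\bpi}$,
\[
\E[WQ_{rs}]\leq CT_{2},\qquad\E[WN_{rs}^{2}]\leq CmT_{2},\qquad\E[WN_{rs}]\geq c\big(T_{1}-C\sqrt{T_{2}}\big).
\]
\end{lemma}

\begin{proof}
Put $\xi_{jt}=\lambda_{t}1\{c_{j}=t\}/\pi_{t}-1\{c_{j}\in\{r,s\}\}/p$. Then $|\xi_{jt}|\leq2/\varepsilon$ and $\E\xi_{jt}=\lambda_{t}-1$, and $W=1$ exactly when $\sum_{j}b_{j}\xi_{jt}\geq0$ for all $t\notin\{r,s\}$. Since $T_{1}\leq m$ and $T_{1}\leq T_{2}$, we have $T_{1}^{2}\leq mT_{2}$.

\emph{Upper bounds.} Let $M$ be the total size of the blocks $j\leq K$ that fall in $\{r,s\}$, and let $X_{t}=\sum_{j>K}b_{j}\xi_{jt}$. If $M>0$, at most $d-2$ of the first $K$ blocks fall in the other $d-1$ categories. One of these categories, $t$, receives none, and then $W=1$ implies $M/p\leq X_{t}$. Hence
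\[
\E[WM^{2}]\leq\sum_{t}\E X_{t}^{2}\leq d\Big(\frac{T_{1}^{2}}{m}+\frac{4T_{2}}{\varepsilon^{2}}\Big)\leq d(1+4\varepsilon^{-2})T_{2}.
\]
Both upper bounds follow, because $Q_{rs}\leq M^{2}+T_{2}$ and $N_{rs}\leq M+T_{1}$.

\emph{Lower bound.} We change the measure, with a truncation like that of Montgomery-Smith (1990) for Rademacher sums. Let $A=1+4\sqrt{d}/\varepsilon$ and take $C\geq A+1/\varepsilon$. If $B\leq A^{2}$, then $T_{1}\leq A\sqrt{T_{2}}$ and there is nothing to prove. Otherwise choose $\tau>0$ so that the numbers $\theta_{j}=\min(1,b_{j}/\tau)$ satisfy $\sum_{j=1}^{B}\theta_{j}^{2}=A^{2}$.

Define a law $P'$ under which the $c_{j}$ are independent. With probability $\theta_{j}$, draw $c_{j}$ from $\bpi$ conditioned to avoid $\{r,s\}$, and otherwise draw it from $\bpi$. The likelihood ratio with respect to $P=P_{\bb,\bpi}$ has second moment $\prod_{j}(1+\theta_{j}^{2}p/(1-p))\leq e^{A^{2}/\varepsilon}$. By the Cauchy-Schwarz inequality, every event $F$ satisfies
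\begin{equation}
P(F)\geq e^{-A^{2}/\varepsilon}P'(F)^{2}.\label{tilt}
\end{equation}
Under $P'$ a block with $\theta_{j}=1$ has $\xi_{jt}\geq0$, so $\sum_{j}b_{j}\xi_{jt}\geq\tau\sum_{j}\theta_{j}\xi_{jt}$. Also $\E'\xi_{jt}\geq\theta_{j}-m^{-1/2}$ and $\sum_{j}\theta_{j}\leq A\sqrt{m}$. Thus $\sum_{j}\theta_{j}\xi_{jt}$ has mean at least $A^{2}-A$ and variance at most $4A^{2}/\varepsilon^{2}$. Chebyshev's inequality gives
\[
P'(W=0)\leq\frac{4d}{\varepsilon^{2}(A-1)^{2}}=\frac14.
\]
Under $P'$, the contribution of the blocks $j>K$ to $N_{rs}$ has mean $p\sum_{j>K}(1-\theta_{j})b_{j}\geq p(T_{1}-A\sqrt{T_{2}})$ and variance at most $T_{2}/4$. So $N_{rs}\geq p(T_{1}-C\sqrt{T_{2}})$ with $P'$-probability at least $3/4$. This inequality and $W=1$ hold together with $P'$-probability at least $1/2$, and (\ref{tilt}) completes the proof.
\end{proof}

\begin{theorem}\label{ThMain}
Let $d\geq2$ and $\min_{r}\pi_{r}\geq\varepsilon$. There is $c_{0}=c_{0}(d,\varepsilon)>0$ such that, for every $m$ and every $\Lambda$,
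\[
\bJ(\bpi,\Lambda)\geq c_{0}\max_{0\leq K\leq d-1}\kappa_{K}\ \bD.
\]
In particular, if there are almost surely at most $d-1$ clumps, of arbitrary random sizes, then
\[
\frac{c_{0}}{d}\,\E[B]\,\bD\leq\bJ(\bpi,\Lambda)\leq\E[B]\,\bD.
\]
\end{theorem}

\begin{proof}
Let $c,C$ be as in Lemma \ref{LemW}. If $\kappa_{K}\leq4C^{2}$, use $\bJ\geq\bD$. Otherwise, given $\bg$, choose $r,s$ maximizing $|g_{r}-g_{s}|$, so that $(g_{r}-g_{s})^{2}\geq\bg^{T}\bD\bg$. Take $W$ with all $\lambda_{t}=1$. Averaging Lemma \ref{LemW} over $\Lambda$ gives $\E[WN_{rs}]\geq c\,\E[T_{1}]/2$ and $\E[WQ_{rs}]\leq C\,\E[T_{2}]$. By (\ref{s1}) and (\ref{s3}),
\[
\bg^{T}\bJ\bg\geq\frac{(\E[WR_{rs}\bg^{T}\bS])^{2}}{\E[WR_{rs}^{2}]}
=(g_{r}-g_{s})^{2}\frac{\pi_{r}\pi_{s}}{p^{2}}\frac{(\E[WN_{rs}])^{2}}{\E[WQ_{rs}]}
\geq\frac{\varepsilon^{2}c^{2}}{4C}\kappa_{K}\,\bg^{T}\bD\bg.
\]
With at most $d-1$ clumps, $\kappa_{d-1}=\E(B-d+1)_{+}$. As $\kappa_{0}\geq1$, we get $\E[B]\leq d\max(\kappa_{0},\kappa_{d-1})$. The upper bound is (\ref{sandwich}).
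\end{proof}

So with at most $d-1$ clumps, not seeing the blocks costs only a constant factor. For RC and $m$-I clusters with fixed $\rho^{2}\in(0,1)$, $\bJ$ is of order $m$, whereas $m/\nu\leq1/\rho^{2}$. For DM clusters the gain is strict by Theorem \ref{ThDich}, but it is limited by $\E[B]=O(\log m)$.

\begin{remark}\label{RemQuad}
Quadratic estimating equations cannot give Theorem \ref{ThMain}, even when $\rho^{2}$ is known. Let $d\geq3$. Let each unit join one of two clumps with probabilities $a_{1},a_{2}$, and otherwise stay alone, where $(a_{1},a_{2})$ is drawn once per cluster, uniformly from $[\frac18,\frac14]^{2}$. Then $\bJ$ is of order $m$. For a polynomial $f$ of degree at most two on the simplex,
\[
\E f(\bY/m)^{2}\longrightarrow\sum_{r,s}\pi_{r}\pi_{s}\,\E f\big(\bpi+a_{1}(\be_{r}-\bpi)+a_{2}(\be_{s}-\bpi)\big)^{2}.
\]
The limit is a positive definite form in $f$, since the vectors $\be_{r}-\bpi$ span the directions of the simplex. The derivative of $\E f(\bY/m)$ in $\bpi$ is bounded by a multiple of the norm of $f$, uniformly in $m$. The information carried by unbiased quadratic equations is therefore $O(1)$.
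\end{remark}

Theorem \ref{ThEff} keeps $m$ bounded. The gain persists when $m$ grows with $n$, and an explicit estimator obtains it.

\begin{definition}
Let $\check{\bbeta}$ be the pseudo maximum likelihood estimator computed from the proportions $\bY_{i}/m_{i}$, $i\leq n/2$, and let $\check{\bpi}_{i}=\bpi(\bx_{i},\check{\bbeta})$. For $i>n/2$ put
\[
W_{irs}=1\Big\{\frac{Y_{ir}+Y_{is}}{\check{\pi}_{ir}+\check{\pi}_{is}}\leq\min_{t\notin\{r,s\}}\frac{Y_{it}}{\check{\pi}_{it}}\Big\},\qquad
\vartheta_{irs}(\bbeta)=\frac{1}{1+\exp\{\bx_{i}^{T}(\bbeta_{s}-\bbeta_{r})\}}.
\]
The split estimator $\widehat{\bbeta}_{S}$ minimizes the convex function
\[
D(\bbeta)=-\sum_{i>n/2}w_{i}\sum_{r<s}W_{irs}\big[Y_{ir}\log\vartheta_{irs}(\bbeta)+Y_{is}\log(1-\vartheta_{irs}(\bbeta))\big].
\]
\end{definition}

\begin{theorem}\label{ThRate}
Let the cluster sizes and the laws $\Lambda_{Z}$ change with $n$, while $\bbeta_{0}$ and the law of $(w,\bx)$ stay fixed. Suppose that almost surely $m\leq\bar{m}_{n}=o(n)$, $\E[T_{1}\mid Z]\geq\alpha_{n}>0$ and $\E[T_{2}\mid Z]\leq\gamma_{n}$, and that $\bar{\kappa}_{n}=\alpha_{n}^{2}/\gamma_{n}\to\infty$. Then $\widehat{\bbeta}_{S}$ exists and is unique with probability tending to one, and
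\[
\widehat{\bbeta}_{S}-\bbeta_{0}=O_{P}\big((n\bar{\kappa}_{n})^{-1/2}\big).
\]
For RC or $m$-I clusters with fixed $\rho^{2}\in(0,1)$ and common size $m\to\infty$, $m=o(n)$, this rate is $(nm)^{-1/2}$.
\end{theorem}

\begin{proof}
The constants $c,C>0$ below do not depend on $n$. The proportions are bounded and have the correct means, so $\check{\bbeta}-\bbeta_{0}=O_{P}(n^{-1/2})$. The weight $W_{irs}$ has the form in Lemma \ref{LemW}, with $|\lambda_{t}-1|\leq C\|\check{\bbeta}-\bbeta_{0}\|\leq\bar{m}_{n}^{-1/2}$ on an event of probability tending to one. Condition on the first half of the sample, within this event.

Put $\bv_{irs}=(\be_{r}-\be_{s})^{\ast}\otimes\bx_{i}$. Then
\[
\nabla D(\bbeta_{0})=-\sum_{i>n/2}w_{i}\sum_{r<s}\frac{W_{irs}R_{irs}}{\pi_{ir}+\pi_{is}}\bv_{irs}.
\]
By Lemmas \ref{LemSplit} and \ref{LemW}, this has mean zero and second moment at most $Cn\gamma_{n}$.

On the unit ball about $\bbeta_{0}$, the Hessian of $D$ is at least $c\mathbf{M}$, where $\mathbf{M}=\sum_{i>n/2}\sum_{r<s}W_{irs}N_{irs}\bv_{irs}\bv_{irs}^{T}$. Since $\bar{\kappa}_{n}\to\infty$, Lemma \ref{LemW} gives $\E\mathbf{M}\geq cn\alpha_{n}\mathrm{Id}$ for large $n$. It also bounds the variance of each entry of $\mathbf{M}$ by $Cn\bar{m}_{n}\gamma_{n}=o(n^{2}\alpha_{n}^{2})$. Hence, with probability tending to one,
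\[
D(\bbeta_{0}+\bs{u})-D(\bbeta_{0})\geq cn\alpha_{n}\|\bs{u}\|^{2}-\|\nabla D(\bbeta_{0})\|\,\|\bs{u}\|\qquad(\|\bs{u}\|\leq1).
\]
By convexity the minimizer is unique and lies within $O_{P}(\sqrt{n\gamma_{n}}/(n\alpha_{n}))$ of $\bbeta_{0}$. For the two named laws take $K=1$. Then $T_{1}=T_{2}=B-1$, whose mean is of order $m$.
\end{proof}

For these two laws the loss from not knowing the family can be bounded much more precisely. Let $\bJ_{\mathrm{par}}$ be the efficient information for the logits in the parametric family with unknown $(\bpi,\rho)$.

\begin{theorem}\label{ThAdapt}
Let $d\geq2$, and fix $\bpi$ and $0<\rho<1$. For the RC family and for the $m$-I family,
\[
\bs{0}\leq\bJ_{\mathrm{par}}-\bJ=O(1)\qquad(m\to\infty),
\]
while both matrices are of order $m$.
\end{theorem}

\begin{proof}
The score $S_{\rho}$ for $\rho$ is orthogonal to $\mathcal{U}_{m}(\bpi)$, and $\bg^{T}\bJ_{\mathrm{par}}\bg=\min_{u}\E(\bg^{T}\bS+uS_{\rho})^{2}$. Hence, for every $u$ and every $\psi\in\mathcal{U}_{m}(\bpi)$,
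\[
0\leq\bg^{T}(\bJ_{\mathrm{par}}-\bJ)\bg\leq\E(\bg^{T}\bS+uS_{\rho}-\psi)^{2}.
\]
For each $\bg$ we make the right side $O(1)$. All functions below are $O(m)$, so events of exponentially small probability can be ignored.

\emph{The $m$-I family.} Take $u=0$ and
\begin{equation}
\psi=\sum_{r<s}(g_{r}-g_{s})R_{rs}1\{N_{rs}<m\}.\label{psimi}
\end{equation}
If at least three categories are occupied, then $\psi=\bg^{T}(\bY^{\ast}-m\bpi^{\ast})=\bg^{T}\bS$. If only $t$ is occupied, then $\psi=0$, and $\bS$ is the logarithmic derivative of $\rho^{2}\pi_{t}+(1-\rho^{2})\pi_{t}^{m}$, which is bounded. The remaining case has exponentially small probability.

\emph{The RC family.} The law is $\sum_{t}\pi_{t}\Mult(m,\bq_{t})$, with $\bq_{t}=(1-\rho)\bpi+\rho\be_{t}$. For a small fixed $\eta$, let $G_{t}$ be the event that $\bv=\bY-m\bq_{t}$ has norm at most $\eta m$. These events cover all but an exponentially small probability. On $G_{t}$ the posterior probability of the other components is exponentially small, so
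\[
\bg^{T}\bS+uS_{\rho}=\ell_{t}(\bv)+O(1),\qquad\ell_{t}(\bv)=\sum_{s}v_{s}\dot{q}_{ts}/q_{ts}.
\]
Here $\dot{\bq}_{t}=(1-\rho)\dot{\bpi}+u(\be_{t}-\bpi)$, and $\dot{\bpi}$ is the derivative of $\bpi$ in the direction $\bg$. Put $f_{t}=\pi_{t}\ell_{t}(\be_{t}-\bpi)$. The coefficient of $u$ in $\sum_{t}f_{t}$ is positive, so we can choose $u$ with $\sum_{t}f_{t}=0$. Define
\[
a_{rs}=\frac{f_{r}-f_{s}}{d+1},\qquad D_{rs}=N_{rs}-m\big((1-\rho)(\pi_{r}+\pi_{s})+\rho\big),
\]
\[
\psi'=\sum_{r<s}\frac{a_{rs}D_{rs}1\{D_{rs}>-\rho m/2\}}{\rho m\,\pi_{r}\pi_{s}(1-\pi_{r}-\pi_{s})}R_{rs}.
\]
On $G_{t}$ only the pairs containing $t$ contribute, with $D_{ts}=v_{t}+v_{s}$ and $R_{ts}=\rho m\pi_{s}+O(\|\bv\|)$. Thus
\[
\psi'=\ell_{t}'(\bv)+O(\|\bv\|^{2}/m),\qquad\ell_{t}'(\bv)=\sum_{s\neq t}\frac{a_{ts}(v_{t}+v_{s})}{\pi_{t}(1-\pi_{t}-\pi_{s})}.
\]
Since $\sum_{s}a_{ts}=f_{t}$, the forms $\ell_{t}$ and $\ell_{t}'$ agree at $\be_{t}-\bpi$. Among vectors with sum zero, $\be_{t}-\bpi$ spans the common kernel of the linear forms $R_{rs}$ with $r,s\neq t$. So $\ell_{t}-\ell_{t}'$ coincides there with a linear combination $k_{t}$ of those forms, and $k_{t}(\bv)=k_{t}(\bY)$. By Lemma \ref{LemSplit},
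\[
\psi=\psi'+\sum_{t}1\big\{Y_{t}>m((1-\rho)\pi_{t}+\rho/2)\big\}k_{t}(\bY)
\]
lies in $\mathcal{U}_{m}(\bpi)$. On $G_{t}$ it differs from $\bg^{T}\bS+uS_{\rho}$ by $O(1+\|\bv\|^{2}/m)$, which has bounded second moment. The order of $\bJ$ is given by Theorem \ref{ThMain}.
\end{proof}

\section{Sharpness of the number of clumps\label{sec5}}

We now show that one more clump can restore a design effect of order $m$. This requires a bound on all of $\mathcal{N}_{m}(\bpi)$, and not only on the functions of Lemma \ref{LemSplit}. Say that $\bpi$ has distinct subset sums if the $2^{d+1}$ numbers $\sum_{r\in F}\pi_{r}$ are distinct. Almost every $\bpi$ has this property.

Let $\mathcal{A}\subseteq\mathbb{C}[z_{1},...,z_{d+1}]$ be the algebra generated by the weighted power sums $\sigma_{j}(\bz)=\sum_{r}\pi_{r}z_{r}^{j}$, $j\geq1$. The generating function of $P_{\bb,\bpi}$ is $\prod_{j}\sigma_{b_{j}}$. If $\psi$ is identified with the linear functional $\bz^{\bs{y}}\mapsto\psi(\bs{y})$, then $\mathcal{N}_{m}(\bpi)$ annihilates the part of $\mathcal{A}$ of degree $m$. In this language, the unbiasedness in Lemma \ref{LemSplit} is the known quasi-invariance of weighted power sums (Sergeev and Veselov, 2004).

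An integral extension of rings is called subintegral if it induces a bijection of prime spectra and isomorphisms of residue fields. We use three published facts.
\begin{itemize}
\item[(F1)] If no nonempty subset of the $\pi_{r}$ sums to zero, then $\mathcal{A}$ is finitely generated and $\mathbb{C}[\bz]$ is a finite $\mathcal{A}$-module (Brookner, Corwin, Etingof and Sam, 2016, Proposition 2.6).
\item[(F2)] A finite extension of finitely generated reduced $\mathbb{C}$-algebras is subintegral if the associated map of varieties is bijective (see Gaffney and Vitulli, 2011, Section 2).
\item[(F3)] If $\mathcal{A}\subseteq\mathcal{B}$ is a subintegral extension of $\mathbb{Q}$-algebras and $y\in\mathcal{B}$, then there are $f_{1},...,f_{q}\in\mathcal{B}$ such that $y^{j}+\sum_{i=1}^{q}\binom{j}{i}f_{i}y^{j-i}\in\mathcal{A}$ for all large $j$ (Roberts and Singh, 1993; see also Vitulli, 2009, Section 3.2).
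\end{itemize}

The next lemma replaces a derivative by a finite difference whose steps do not shrink with $m$.

\begin{lemma}\label{LemDiff}
Let $\bpi$ have distinct subset sums, and let $\bs{\delta}\in\mathbb{R}^{d+1}$ have sum zero. There are finitely many probability vectors $\bq_{l}$ and real numbers $\gamma_{l}$ such that, for all $m\geq0$ and all $\psi\in\mathcal{N}_{m}(\bpi)$,
\[
\frac{d}{du}\Big|_{u=0}\E_{\Mult(m,\bpi+u\bs{\delta})}\psi=\sum_{l}\gamma_{l}\,\E_{\Mult(m,\bq_{l})}\psi.
\]
\end{lemma}

\begin{proof}
The values $\sigma_{j}(\bz)$, $j\geq1$, determine the rational function $u\mapsto\sum_{r}\pi_{r}/(1-uz_{r})$, and hence the measure with mass $\pi_{r}$ at $z_{r}$. As the subset sums are distinct, they determine $\bz$. By (F1) the map of varieties associated with $\mathcal{A}\subseteq\mathbb{C}[\bz]$ is finite and surjective, and we have just seen that it is injective. By (F2) the extension is subintegral.

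Let $\widehat{\mathcal{A}}$ be the ring of formal power series whose homogeneous parts all lie in $\mathcal{A}$. It is closed under formal limits. The substitution $z_{r}\mapsto\zeta_{r}=e^{z_{r}}-1$, made for all $r$, maps $\mathcal{A}$ into $\widehat{\mathcal{A}}$. Apply (F3) to $y=z_{s}$ and substitute. For all $j\geq j_{0}$, where we take $j_{0}>q$,
\[
\zeta_{s}^{j}+\sum_{i=1}^{q}\binom{j}{i}f_{i}(\bs{\zeta})\zeta_{s}^{j-i}\in\widehat{\mathcal{A}}.
\]
Multiply by $(-1)^{j-1}/j$ and sum over $j\geq j_{0}$. The sum converges formally, because $\zeta_{s}$ has no constant term. By the series for $\log(1+\zeta_{s})$ and its derivatives, it differs by a polynomial in $\bs{\zeta}$ from
\[
z_{s}+\sum_{i=1}^{q}\frac{(-1)^{i-1}}{i}f_{i}(\bs{\zeta})e^{-iz_{s}}.
\]
Combine these relations over $s$ and take real parts of the coefficients. We obtain finitely many $\bv_{l}\in\mathbb{Z}^{d+1}$ and $\alpha_{l}\in\mathbb{R}$ with
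\[
\bs{\delta}^{T}\bz-\sum_{l}\alpha_{l}e^{\bv_{l}^{T}\bz}\in\widehat{\mathcal{A}}.
\]
For $\eta>0$, the substitution $z_{r}\mapsto\eta(z_{r}-\sigma_{1})$ preserves $\widehat{\mathcal{A}}$, and so does multiplication by $e^{\sigma_{1}}/\eta$. Applying both gives
\[
(\bs{\delta}^{T}\bz)e^{\bpi^{T}\bz}-\sum_{l}\gamma_{l}e^{\bq_{l}^{T}\bz}\in\widehat{\mathcal{A}},\qquad
\gamma_{l}=\frac{\alpha_{l}}{\eta},\quad\bq_{l}=\bpi+\eta\big(\bv_{l}-(\bs{1}^{T}\bv_{l})\bpi\big).
\]
For small $\eta$ the $\bq_{l}$ are probability vectors. The part of degree $m$ shows that
\[
m(\bs{\delta}^{T}\bz)(\bpi^{T}\bz)^{m-1}-\sum_{l}\gamma_{l}(\bq_{l}^{T}\bz)^{m}\in\mathcal{A}.
\]
Applying $\psi$ to this polynomial gives the identity.
\end{proof}

\begin{theorem}\label{ThSharp}
Let $\bpi$ have distinct subset sums. There are a constant $C=C(\bpi)$ and, for every $m$, a law $\Lambda_{m}$ with at most $d$ clumps and $\Lambda_{m}(B=m)\geq\frac12$, such that
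\[
\bJ(\bpi,\Lambda_{m})\leq C\bD,\qquad\text{although}\qquad\kappa_{d}\geq\frac{m-d}{2}\quad\text{and}\quad\E[B]\geq\frac{m}{2}.
\]
\end{theorem}

\begin{proof}
For $\ba=(a_{1},...,a_{d})$ with $a_{j}\geq0$ and $a_{0}=1-\sum_{j}a_{j}\geq0$, define $\Lambda^{\ba}$ as follows. Each unit independently joins block $j$ with probability $a_{j}$, or stays alone with probability $a_{0}$. Write $P^{\ba}=P_{\Lambda^{\ba},\bpi}$ and $\E^{\ba}$ for its expectation. Then
\[
P^{\ba}=\sum_{c_{1},...,c_{d}}\pi_{c_{1}}\cdots\pi_{c_{d}}\ \Mult\Big(m,\,a_{0}\bpi+\sum_{j}a_{j}\be_{c_{j}}\Big).
\]
Every probability vector $\bq$ has the form $a_{0}\bpi+\sum_{j=1}^{d}a_{j}\be_{c_{j}}$. Indeed, with $a_{0}=\min_{r}q_{r}/\pi_{r}$, the vector $\bq-a_{0}\bpi$ is nonnegative and has at most $d$ nonzero entries. Fix such a choice $\ba(\bq)$. With $\varepsilon=\min_{r}\pi_{r}$,
\begin{equation}
\Mult(m,\bq)\leq\varepsilon^{-d}P^{\ba(\bq)}.\label{dom}
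\end{equation}

Let $\psi\in\mathcal{N}_{m}(\bpi)$. Let $\partial$ be the derivative in one of the $d$ logits, with $\psi$ held fixed. Then $\partial\E^{\ba}\psi$ is a sum of two terms. The first comes from the categories of the $d$ labelled blocks, and is at most $d\,\E^{\ba}|\psi|$ in absolute value. The second comes from the units that stay alone.

To treat it, condition on the sizes $k_{1},...,k_{d}$ of the labelled blocks. Put $m'=m-\sum_{j}k_{j}$ and $\psi'(\bs{y})=\E\psi(\bs{y}+\sum_{j}k_{j}\be_{c_{j}})$, the $c_{j}$ having law $\bpi$. Adding these blocks to a partition of $m'$ gives a partition of $m$, so $\psi'\in\mathcal{N}_{m'}(\bpi)$. Apply Lemma \ref{LemDiff} to $\psi'$. Its $\gamma_{l}$ and $\bq_{l}$ do not depend on $m'$, so we can average over the sizes. The second term is therefore
\[
\sum_{l}\gamma_{l}\sum_{c_{1},...,c_{d}}\pi_{c_{1}}\cdots\pi_{c_{d}}\ \E_{\Mult(m,\,a_{0}\bq_{l}+\sum_{j}a_{j}\be_{c_{j}})}\psi.
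\]
Let $\mathcal{T}(\ba,\cdot)$ be the uniform law on the finite list formed by $\ba$ and the points $\ba(a_{0}\bq_{l}+\sum_{j}a_{j}\be_{c_{j}})$, over all logits, all $l$ and all $c_{1},...,c_{d}$. By (\ref{dom}),
\[
|\partial\E^{\ba}\psi|\leq C_{1}\int\E^{\ba'}|\psi|\ \mathcal{T}(\ba,d\ba'),
\]
where $C_{1}$ does not depend on $\ba$, $m$ or $\psi$.

Now let $\mu=\sum_{i\geq0}2^{-i-1}\mathcal{T}^{i}(\bs{0},\cdot)$ and $\Lambda_{m}=\int\Lambda^{\ba}\mu(d\ba)$. The discrete law $\mu$ satisfies $\mu\mathcal{T}\leq2\mu$. Hence, under $P_{\Lambda_{m},\bpi}$, each component $S_{r}$ of the score satisfies
\[
|\E[\psi S_{r}]|\leq2C_{1}\E|\psi|\leq2C_{1}(\E\psi^{2})^{1/2}.
\]
Taking $\psi=\widetilde{S}_{r}$ gives $J_{rr}\leq4C_{1}^{2}$, and so $\bJ\leq C\bD$. Finally $\mu(\{\bs{0}\})\geq\frac12$ gives $\Lambda_{m}(B=m)\geq\frac12$, and $\kappa_{d}=\E(B-d)_{+}$.
\end{proof}

Take the model with an intercept only and a generic $\bpi$ with distinct subset sums. By Theorem \ref{ThEff}(b), every regular estimator has design effect at least $m/C$ under $\Lambda_{m}$. This happens although at least half of the clusters are, on average, exactly multinomial. Had there been at most $d-1$ clumps in the others, the design effect of $\widehat{\bbeta}_{E}$ would have been bounded.

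\section{Numerical Example\label{sec6}}

We take $d=3$ and values of $m$ and $\rho^{2}$ from the simulation study of Castilla, Mart\'{\i}n and Pardo (2016). The clusters are $m$-inflated and equally weighted. We set $\bbeta_{0}=\bs{0}$, so that all $\pi_{r}=\frac14$ and the bounds can be computed by hand.

Let $\E_{0}$ denote multinomial expectation, let $S_{0}=\bg^{T}(\bY^{\ast}-m\bpi^{\ast})$, and let $\psi$ be as in (\ref{psimi}). The difference $S_{0}-\psi$ is the sum of the six terms $(g_{r}-g_{s})R_{rs}1\{N_{rs}=m\}$. By (\ref{s3}), $\E_{0}(S_{0}-\psi)^{2}\leq6\cdot2^{-m}\E_{0}S_{0}^{2}$. Since $\psi$ vanishes when only one category is occupied,
\[
\bg^{T}\bJ\bg\geq(1-\rho^{2})\frac{(\E_{0}[\psi S_{0}])^{2}}{\E_{0}\psi^{2}}\geq(1-\rho^{2})(1-6\cdot2^{-m})\,m\,\bg^{T}\bD\bg.
\]
In the other direction, (\ref{sandwich}) applies with $\E[B]=(1-\rho^{2})m+\rho^{2}$. Table \ref{table1} shows the resulting design effects, that is, asymptotic variances relative to multinomial sampling. They hold for every linear combination of the coefficients.

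\begin{table}[htbp]\centering
\begin{tabular}{cccc}\hline
$m$ & $\rho^{2}$ & $\widehat{\bbeta}_{P}$ & $\widehat{\bbeta}_{E}$\\\hline
$21$ & $0.25$ & $6$ & $[1.31,\,1.34]$\\
$100$ & $0.25$ & $25.75$ & $[1.32,\,1.34]$\\
$21$ & $0.75$ & $16$ & $[3.50,\,4.01]$\\
$100$ & $0.75$ & $75.25$ & $[3.88,\,4.01]$\\\hline
\end{tabular}
\caption{Design effects for $m$-inflated clusters: exact values for $\widehat{\bbeta}_{P}$ and proved bounds for $\widehat{\bbeta}_{E}$.\label{table1}}
\end{table}

\section{Concluding remarks\label{sec7}}

In model (\ref{semi}), the factor $1+\rho^{2}(m-1)$ is unavoidable for binary responses, but not for responses with three or more categories. Each category beyond the second allows one more block per cluster to be neutralized, and in general no more than one.

The gain rests on the assumption that a block's response does not depend on its size, given $Z$. This is stronger than a specification of two moments, and without it the new estimators need not be consistent. By Theorem \ref{ThRep}, it holds for every family that is closed under merging of categories. The analysis is model-based, with explanatory variables common to a cluster. The constant $c_{0}$ that our proof gives is very small, and finite-sample performance has not been studied here. It remains open to find the best constant, and to extend the results to explanatory variables that vary within clusters.

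\end{document}
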